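# Adaptation Depth with Many Initializations: Limits and Gains of Parallel Probing on Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

TSA-MAML stores $m$ initializations and selects one for a new task by running a few gradient steps. Its risk bound rewards a good selection but does not say how many steps the selection needs. We study this question for convex Lipschitz losses and bounded initializations in arbitrary dimension. A procedure makes $r$ sequential rounds of $b$ parallel gradient evaluations, and must match the loss of the best initialization up to a normalized error $\varepsilon$.

Our main result is that polynomial width still requires polynomial depth, even with polynomially many initializations. For each fixed $A\ge2$ and small $\varepsilon$, we construct $\lceil\varepsilon^{-A-1}\rceil$ initializations and smooth tasks, each minimized exactly at one of them, on which width $\varepsilon^{-A}$ requires $\varepsilon^{-\Omega(1/\log A)}$ rounds. Parallelism nevertheless helps. We give a randomized algorithm with dimension-free error $\widetilde O(1/(rb)+1/r^2)$. In the worst case over convex Lipschitz losses, this is optimal up to logarithms in $r$ and $m$ when $b\le r$ and $m\ge32rb$.

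Sec. 3 states the lower bounds and Sec. 4 presents the algorithm. Appendices A and B contain the respective proofs.

## 1 Introduction

MAML [2] adapts a single initialization to every task. Zhou et al. [1] bound its excess risk after $q$ steps on $K$ samples by

$$
\frac{2G^2[(1+2\alpha L_s)^q-1]}{L_sK}+\frac1{2\alpha}\,\mathbb E\|\theta_{\rm init}-\theta_{\rm opt}\|^2. \tag{1}
$$

Here the loss is $G$-Lipschitz and $L_s$-smooth, and the step size satisfies $\alpha\le1/L_s$. Their method, TSA-MAML, reduces the second term by keeping $m$ initializations. It probes a new task with MAML and then uses the initialization nearest to the result. Their Corollary 1 is (1) with this choice of $\theta_{\rm init}$.

The first term of (1) asks for few sequential steps. The second asks for a good assignment, which is itself computed by sequential steps. The authors argue that assignment is easy when $m$ is small, and they experiment with $m\le11$. We ask how far the approach extends when $m$ is large.

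Evaluating all $m$ initializations takes one round. Could a much smaller ensemble of short probes do as well? We give two answers for convex losses.

- **Short probes do not suffice.** With width $r^\kappa$, where $2\le\kappa\le r$, the worst-case error after $r$ rounds is at least $r^{-O(\log\kappa)}$. This holds already for $r^{\kappa+O(\log\kappa)}$ initializations and tasks whose optima are perfectly clustered.
- **Parallel probes can save a square root.** For polynomially many initializations, error $\varepsilon$ is attainable in $\widetilde O(\varepsilon^{-1/2})$ rounds with $\widetilde O(\varepsilon^{-1})$ evaluations in total.

The exact exponents for $b\gg r$ remain open. In particular, for $m=\lceil\varepsilon^{-2}\rceil$ and near-optimal total work, we only place the required depth between $\varepsilon^{-3/7}$ and $\varepsilon^{-1/2}$, up to logarithms.

## 2 Related Work

**Multiple initializations.** Srinivas and Blum [3] compete with the best of $m$ warm starts by running $m$ copies of a black-box solver. Pan et al. [4] trade stored solutions against gradient steps when the task parameter is visible and can be used for lookup. In our setting the task is visible only through its loss.

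**Sequential optimization.** Bullins et al. [5] obtain the rate $\widetilde O(1/N)$ with $N$ sequential queries for Euclidean-Lipschitz convex functions on the $\ell_1$ ball. Loginov et al. [6] study related mismatched geometries. These works compete with every point of a convex set. We compete with a finite list, and attain the same rate in only $\sqrt N$ rounds.

**Parallel optimization.** The closest lower bounds are those of Nemirovski [7] and their extensions [8, 9]. There the minimizer is assembled from many independent hidden directions, so it ranges over exponentially many locations. Our minimizer lies in a known list of polynomial size. Each hidden direction must therefore be compatible with almost every list entry while remaining hard to detect, which is the main new difficulty. The parallel algorithms of [9, 10, 11] have depth polynomial in the dimension $d$, for example $\widetilde O(d^{1/3}\varepsilon^{-2/3})$. We know of no earlier dimension-free parallel speed-up for the list problem.

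**Borrowed tools.** Our lower bounds use the chain of affine pieces from [7], a shielding wall in the spirit of [9], and zonoid trimmed regions [12]. Our algorithm uses elimination as in the halving algorithm [13], queries at a running average [14], and the observation that Gaussian queries also describe slightly shifted Gaussians [9, 11].

## 3 Lower Bounds on Adaptation Depth

### 3.1 Problem Formulation

The initializations $\theta_1,\dots,\theta_m\in\mathbb R^d$ are known and have norm at most $R$. A task is a convex $G$-Lipschitz loss $f:\mathbb R^d\to\mathbb R$ with a fixed measurable choice of subgradient $\nabla f$. A query at $x$ returns $f(x)$ and $\nabla f(x)$.

An *$(r,b)$-procedure* makes at most $r$ rounds of at most $b$ queries each, and outputs any point $\hat\theta\in\mathbb R^d$. Its queries may depend on earlier rounds and on internal randomness. TSA-MAML has $b=1$, with $r$ counting both probing and adaptation steps. An ensemble of $b$ probes has width $b$. Define

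$$
\mathcal E(r,b,m)=\sup_{d,\ \theta_1,\dots,\theta_m}\ \inf_{(r,b)\text{-procedures}}\ \sup_f\ \mathbb E\Big[f(\hat\theta)-\min_if(\theta_i)\Big].
$$

Initializations may repeat, so $\mathcal E$ is nondecreasing in $m$. The letters $c$ and $C$ denote positive absolute constants. By rescaling, we assume $G=R=1$ in the algorithm and in all proofs.

### 3.2 Main Results

**Theorem 1 (polynomial width).** *There is a constant $C$ such that, for all integers $r\ge\kappa\ge2$, $b\le r^\kappa$ and $m\ge b\,r^{C\log\kappa}$,*

$$
\mathcal E(r,b,m)\ge GR\,r^{-C\log\kappa}.
$$

*The hard losses can be taken $L_s$-smooth with $L_s\le(G/R)\,r^{C\log\kappa}$.*

For moderate width, orthogonal initializations and nonsmooth losses give explicit exponents.

**Theorem 2 (moderate width).** *For all $r,b\ge1$:*

*(i) If $m\ge32rb$, then $\mathcal E(r,b,m)\ge cGR/(rb)$.*

*(ii) If $m\ge C\big(rb+r^3\sqrt b\log^2(2rb)\big)$, then*

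$$
\mathcal E(r,b,m)\ge\frac{c\,GR}{r\sqrt b+r^2b^{1/4}\log(2rb)}.
$$

Part (i) is a standard hidden-index argument and serves as a baseline. At $b=r^\kappa$ it gives only $r^{-\kappa-1}$. Theorem 1 makes the exponent logarithmic in $\kappa$. Part (ii) shows that a linear speed-up in $b$ cannot continue beyond roughly $b=r^{4/3}$.

Each bound is proved for a task distribution that the procedure may know completely, so no amount of meta-training removes it. Every task is minimized at one of the initializations. The distance term of (1) therefore vanishes under the ideal assignment. We may also give every sample of a task the same loss $f$. The bounds then apply to the population excess risk for every number of shots $K$.

## 4 Parallel Probing with Randomly Reweighted Initializations

We probe the task near randomly reweighted averages of the initializations that remain plausible. The reweighting is restricted to directions in which these initializations are well spread. This keeps the weights essentially nonnegative, while supplying enough noise to anticipate the next update.

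**Notation.** Fix $\tau\in(0,1/8]$ and put $\lambda=2\ln(1/\tau)\ge4$. Let $f_x(u)=f(x)+\langle\nabla f(x),u-x\rangle$, and let $\Theta$ be the matrix with columns $\theta_i$. For a nonempty $I\subseteq[m]$ and parameters $\beta,s>0$, define:

- $p_I\in\mathbb R^m$, the uniform probability vector on $I$;
- $J_I$, the orthogonal projection onto the zero-sum vectors supported on $I$;
- $Q_I$, the orthogonal projection onto the span of the right singular vectors of $\Theta J_I$ with singular value above $s$;
- the affine map $Z_I(\zeta)=\Theta(p_I+\beta Q_I\zeta)$ for $\zeta\in\mathbb R^m$.

**Testing a loss level $\vartheta$.** Start with $I=[m]$.

1. Begin an epoch. Set $n=|I|$, $\beta=2\tau^{3/2}/\sqrt n$, $s=6\tau^{3/2}\sqrt{\lambda n}$ and $Y=Z_I$.
2. Form the affine map $X=(1-\tau)Y+\tau Z_I$. In one round, query $X(\zeta_1),\dots,X(\zeta_b)$ for independent standard Gaussian vectors $\zeta_j$.
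3. Let $I'=\{i\in I:f_{X(\zeta_j)}(\theta_i)\le\vartheta\text{ for all }j\}$. If $I'$ is empty, report failure. Otherwise, if $|I'|<n/2$, set $I=I'$ and go to step 1.
4. If $|I\setminus I'|\le\tau n/\lambda$, *accept* the round and replace $Y$ by
$$Y'(\zeta)=X(\zeta+h),\qquad h=\tau(p_{I'}-p_I)/\beta.$$
5. Set $I=I'$. If this epoch has $\lceil\lambda/\tau\rceil$ accepted rounds, return $Y(0)$. Otherwise go to step 2.

**Full algorithm.** Query $0$, store this point, and start from the interval $[f(0)-1,f(0)]$. Test its midpoint. After a failure, keep the upper half. Otherwise keep the lower half and store the returned point. After $\lceil\log_2\tau^{-2}\rceil$ tests, output the last stored point.

**Theorem 3.** *For all $r,b,m,d\ge1$, all initializations of norm at most $R$, and all convex $G$-Lipschitz losses, a polynomial-time $(r,b)$-procedure achieves*

$$
\mathbb Ef(\hat\theta)\le\min_if(\theta_i)+C\,GR\log^4(2r)\log^2(2m)\Big(\frac1{rb}+\frac1{r^2}\Big).
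$$

By Theorem 2(i), this is optimal up to logarithms for $b\le r$ and $m\ge32rb$.

If $f$ is also $L_s$-smooth and has a minimizer $\theta_{\rm opt}$, then for $\alpha\le1/L_s$,

$$
\min_if(\theta_i)-f(\theta_{\rm opt})\le\frac1{2\alpha}\min_i\|\theta_i-\theta_{\rm opt}\|^2.
$$

Thus Theorem 3 recovers the distance term of (1) under the ideal assignment, with an explicit additive cost. It concerns the loss being queried and makes no claim about generalization. Its output need not be one of the initializations.

**Corollary 1.** *Consider the target $\mathcal E(r,b,m)\le\varepsilon GR$ as $\varepsilon\to0$, where tildes hide powers of $\log(1/\varepsilon)$.*

*(i) If $m$ is polynomial in $1/\varepsilon$, the target is attained with $r=\widetilde O(\varepsilon^{-1/2})$ and $rb=\widetilde O(\varepsilon^{-1})$.*

*(ii) If $m\ge\varepsilon^{-2}$, it requires $rb=\Omega(\varepsilon^{-1})$. If also $rb=\widetilde O(\varepsilon^{-1})$, it requires $r=\widetilde\Omega(\varepsilon^{-3/7})$.*

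*(iii) For fixed $A\ge2$, if $m\ge\varepsilon^{-A-1}$ and $b\le\varepsilon^{-A}$, it requires $r\ge\varepsilon^{-c/\log A}$.*

## A Proofs of The Results in Sec. 3.2

Throughout this appendix, $T=r+1$ and $\eta=1/(16bT)$.

### A.1 Auxiliary Lemmas

The first lemma reduces both theorems to constructing a wall $w$ and a random affine piece $\ell$.

**Lemma 1.** *Let $\mathcal W$ be a compact family of 1-Lipschitz affine functions containing $0$, and put $w=\max_{a\in\mathcal W}a$. Let $\ell$ be a random affine function with finitely many outcomes. Suppose that, for some $\gamma>0$:*

*(a) Each $a\in\mathcal W$ satisfies $a(\theta_i)>0$ for at most $\eta m$ indices $i$.*

*(b) For each $i$, $\Pr\big(\ell(\theta_i)>0\text{ or }\|\nabla\ell\|>1\big)\le1/(8T)$.*

*(c) For each $x$ there is a number $v(x)\ge\gamma$ such that*

$$
\Pr\Big(\big|\max\{w(x),\ell(x)\}-v(x)\big|>\frac\gamma{16T}\Big)\le\frac\eta T.
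$$

*Then there is a distribution of convex 1-Lipschitz losses, each minimized at some $\theta_i$, on which every $(r,b)$-procedure has expected excess loss at least $3\gamma/8$. If $\mathcal W$ is convex, the losses can be taken $(32T/\gamma)$-smooth.*

*Proof.* Put $\delta=\gamma/(4T)$ and $\mu=\delta/8$. Independently draw a uniform index $i$ and copies $\ell_1,\dots,\ell_T$ of $\ell$. Consider the families

$$
\mathcal F=\{a\in\mathcal W:a(\theta_i)\le0\}\cup\{\ell_j-j\delta\}_{j\le T},\qquad
\mathcal F_t=\mathcal W\cup\{\ell_j-j\delta\}_{j\le t},
$$

with pointwise maxima $\phi$ and $\phi_t$. Let $\mathsf E$ be the event that every $\ell_j$ is 1-Lipschitz and nonpositive at $\theta_i$. By (b), $\Pr(\mathsf E)\ge7/8$. On $\mathsf E$, the function $\phi$ is 1-Lipschitz and $\phi\ge0=\phi(\theta_i)$.

In the nonsmooth case the loss is $\phi$. Its reported subgradient is the lexicographically smallest slope of an active member of $\mathcal F$, meaning a member that attains the maximum. In the smooth case the loss is the Moreau envelope

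$$
x\mapsto\min_u\Big\{\phi(u)+\frac{\|x-u\|^2}{2\mu}\Big\}.
$$

On $\mathsf E$ this envelope is convex, 1-Lipschitz, $1/\mu$-smooth, nonnegative, and zero at $\theta_i$. The task distribution is the law of the loss conditioned on $\mathsf E$.

Fix the randomness of the procedure, and treat its output as a query in round $T$. Before conditioning, define a *reference run* in which round $t$ is answered by the same rule applied to $\mathcal F_t$. The whole reference run is independent of $i$. Its queries in round $t$ are independent of $\ell_t,\dots,\ell_T$.

For such a query $x$, let $u=x$ in the nonsmooth case. In the smooth case, let $u$ be the minimizer defining the envelope of $\phi_t$, so that the reported gradient is $(x-u)/\mu\in\partial\phi_t(u)$. In both cases the reported gradient is a convex combination of slopes of members active at $u$. It uses at most one member $a_x\in\mathcal W$, because in the smooth case convexity of $\mathcal W$ lets us merge several. Put $a_x=0$ if none is used.

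Call the outcome *good* if all of the following hold:

- the event $\mathsf E$ occurs;
- $a_x(\theta_i)\le0$ for every reference query $x$;
- the deviation in (c) is at most $\delta/4$ for every query in round $t$ and every $\ell_j$ with $j\ge t$.

There are at most $bT$ queries, so the outcome is good with probability at least $1-\frac18-2bT\eta=\frac34$. On a good outcome $\|u-x\|\le\mu$, and for $j>t$,

$$
\phi_t(u)\ge v(x)-t\delta-\tfrac38\delta,\qquad
\ell_j(u)-j\delta\le v(x)-t\delta-\tfrac58\delta. \tag{2}
$$

The later pieces are therefore inactive at $u$, and every member used in the reference answer belongs to $\mathcal F$. Hence $\phi(u)=\phi_t(u)$, and every active member of $\mathcal F$ is active in $\mathcal F_t$.

In the nonsmooth case, the selected slope is consequently the same. In the smooth case, $(x-u)/\mu\in\partial\phi(u)$, so the two envelopes have the same value and gradient at $x$. By induction on $t$, the true run equals the reference run.

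By (2), the loss at the output is at least $\gamma-T\delta-\frac38\delta\ge\gamma/2$. Good outcomes lie in $\mathsf E$, so conditioning cannot reduce their probability. □

The next lemma supplies a kernel that is rarely large, yet has mean one and controlled moments after averaging over any large set. Expectations and $L^p$ norms refer to the uniform measure on $\{\pm1\}^k$, and $\sigma^S=\prod_{j\in S}\sigma_j$. We use the Bonami–Beckner inequality [15, Ch. 9]: for $0<\rho\le1$ and every real function $g$ on the cube,

$$
\sum_S\rho^{|S|}\hat g(S)^2\le\|g\|_{1+\rho}^2. \tag{3}
$$

**Lemma 2.** *Let $0<\rho<1$ and $h=\rho^2k$, and define $H(\sigma,\xi)=\sum_{|S|\le3h}\rho^{|S|}\sigma^S\xi^S$.*

*(i) For every $\sigma$, $\Pr_\xi\big(H(\sigma,\xi)>1/2\big)\le18e^{-h/8}$.*

*(ii) If $0\le\nu\le B$ and $\mathbb E\nu=1$, then $H_\nu(\xi)=\mathbb E_\sigma[\nu(\sigma)H(\sigma,\xi)]$ has mean $1$ and satisfies $\|H_\nu\|_{1+1/\rho}\le B^\rho$.*

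*Proof.* The untruncated kernel $\bar H=\prod_j(1+\rho\sigma_j\xi_j)$ satisfies

$$
\mathbb E_\xi\sqrt{\bar H}=\Big(\frac{1+\sqrt{1-\rho^2}}2\Big)^{k/2}\le e^{-h/8}.
$$

By Parseval's identity,

$$
\mathbb E_\xi(H-\bar H)^2=\sum_{j>3h}\binom kj\rho^{2j}\le e^{-3h}(1+e\rho^2)^k\le e^{-h/8}.
$$

Markov's inequality bounds $\Pr(\bar H>1/4)$ by $2e^{-h/8}$ and $\Pr(|H-\bar H|>1/4)$ by $16e^{-h/8}$. This gives (i).

The mean of $H_\nu$ is $\hat\nu(\emptyset)=1$. For every $g$,

$$
\mathbb E[H_\nu g]=\sum_{|S|\le3h}\rho^{|S|}\hat\nu(S)\hat g(S)
\overset{①}{\le}\|\nu\|_{1+\rho}\|g\|_{1+\rho}
\overset{②}{\le}B^\rho\|g\|_{1+\rho}.
$$

Here ① combines Cauchy–Schwarz with (3), and ② follows from $\mathbb E\nu^{1+\rho}\le B^\rho$. Duality gives (ii). □

### A.2 Proof of Theorem 1

*Proof.* Choose

$$
P=144T,\quad \rho=\frac1{\kappa+2},\quad B=P^{1/\rho},\quad h=\lceil64\ln P\rceil,\quad k=\frac h{\rho^2},\quad N=P^7.
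$$

Let $\Lambda=\sum_{|S|\le3h}\rho^{|S|}$, and define the unit vectors

$$
\Phi(\sigma)=\Lambda^{-1/2}\big(\rho^{|S|/2}\sigma^S\big)_{|S|\le3h}\in\mathbb R^d.
$$

Then $\langle\Phi(\sigma),\Phi(\xi)\rangle=H(\sigma,\xi)/\Lambda$, and

$$
\Lambda\le d=\sum_{j\le3h}\binom kj\le\rho^{-6h}(1+\rho^2)^k\le(e\rho^{-6})^h=r^{O(\log\kappa)}. \tag{4}
$$

**The wall.** Consider the compact convex set

$$
\mathcal Z=\{\mathbb E[\nu\Phi]:0\le\nu\le B,\ \mathbb E\nu=1\}.
$$

Let $\mathcal W$ consist of the functions $x\mapsto\langle u,x\rangle-y$ with $\|u\|\le1$ and $\max_{z\in\mathcal Z}\langle u,z\rangle\le y\le1$. This family is compact and convex, contains $0$, and has $w(x)=\operatorname{dist}(x,\mathcal Z)$.

Every $a\in\mathcal W$ satisfies $\Pr_\sigma(a(\Phi(\sigma))>0)<1/B$. Otherwise the conditional mean of $\Phi$ on this event would be a point of $\mathcal Z$ at which $a$ is positive.

**The initializations.** Draw $m_0$ independent copies of $\Phi(\sigma)$. We use the relative Vapnik–Chervonenkis inequality [16, Theorem 5.1] in the following form. With positive probability, every open halfspace of probability $p$ contains at most a fraction

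$$
2p+\frac{4\big((d+1)\ln(2m_0+1)+\ln8\big)}{m_0}
$$

of the sample. Since $2/B\le\eta/2$, some sample of size $m_0=O(d\eta^{-1}\log(d/\eta))$ satisfies condition (a). Fix it as the list of initializations. By (4) and $\kappa\le r$, we have $m_0\le b\,r^{O(\log\kappa)}$.

**The random piece.** For independent uniform $\xi_1,\dots,\xi_N$, put

$$
\ell(x)=\frac1P\Big(\frac1N\sum_{j=1}^N\langle x,\Phi(\xi_j)\rangle-\frac1{2\Lambda}\Big),\qquad \gamma=\frac1{2P\Lambda}.
$$

This function is $1/P$-Lipschitz. It is nonpositive at $\Phi(\sigma)$ unless some $H(\sigma,\xi_j)$ exceeds $1/2$. By Lemma 2(i), that has probability at most $18NP^{-8}=1/(8T)$. This verifies (b).

To verify (c), fix $x$. Let $z=\mathbb E[\nu\Phi]$ be its nearest point in $\mathcal Z$, and put $\omega=w(x)$. Let $V=N^{-1}\sum_jH_\nu(\xi_j)$, so that $\ell(z)=\gamma+2\gamma(V-1)$. With $p=1+1/\rho=\kappa+3$,

$$
\|V-1\|_p\overset{①}{\le}2\sqrt{\frac{p-1}N}\,\|H_\nu\|_p\overset{②}{\le}P^{-2}.
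$$

Step ① uses symmetrization, Khintchine's inequality with constant $\sqrt{p-1}$, and the triangle inequality in $L^{p/2}$. Step ② uses Lemma 2(ii), $B^\rho=P$ and $p-1\le P/4$.

Thus $|V-1|\le1/P$ except with probability $P^{-(\kappa+3)}\le\eta/T$. When this holds,

$$
|\ell(x)-\gamma|\le(2\gamma+\omega)/P.
$$

If $\omega\ge2\gamma$, this implies $\ell(x)\le\omega$. If $\omega<2\gamma$, it implies $|\ell(x)-\gamma|\le\gamma/(16T)$. So (c) holds with $v(x)=\max\{\omega,\gamma\}$.

Lemma 1 and (4) now give both the error bound and the smoothness bound. □

### A.3 Proof of Theorem 2

*Proof.* For an integer $k\ge1$, put $n=16Tbk$. Take the standard basis of $\mathbb R^n$ as the initializations, and let $\Delta$ be its convex hull. Let $\mathcal W$ consist of two types of functions, both with $\|u\|\le1$:

- $x\mapsto\langle u,x\rangle$, where $u$ has at most $k$ nonzero entries;
- $x\mapsto\langle u,x\rangle-\max_ju_j$.

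Each is positive at no more than $k=\eta n$ initializations, so (a) holds. Write $\|x\|_{(k)}$ for the Euclidean norm of the $k$ entries of $x$ of largest magnitude. Then

$$
w(x)=\max\{\|x\|_{(k)},\operatorname{dist}(x,\Delta)\}.
$$

Fix $x$, put $\omega=w(x)$, and let $z$ be the projection of $x$ onto $\Delta$. We have $\|x-z\|\le\omega$ and $\|z\|_{(k)}\le2\omega$.

**Part (i).** Take $k=1$ and $\ell\equiv0$. Since $2\omega\ge\|z\|_\infty\ge1/n$, Lemma 1 applies with $v=w$ and $\gamma=1/(2n)$. Here $n\le32rb$.

**Part (ii).** Set

$$
\lambda=\ln\frac{2T}\eta,\quad k=\Big\lceil\frac{2^{14}\lambda^2T^2}{\sqrt b}\Big\rceil,\quad p=\frac1{16T},\quad s=pn=bk,\quad \gamma=\frac p{4\sqrt s}.
$$

For independent Bernoulli$(p)$ variables $\chi_j$, let $\ell(x)=(2\sqrt s)^{-1}\sum_j\chi_jx_j$. Then $\Pr(\ell(\theta_i)>0)=p$. Chebyshev's inequality gives $\Pr(\|\nabla\ell\|>1)\le1/(9s)\le p$. This verifies (b).

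The entries of $z$ outside the largest $k$ are at most $2\omega/\sqrt k$, and they sum to at most one. Therefore

$$
\|x\|\le3\omega+\sqrt{2\omega/\sqrt k},\qquad \|x\|_\infty\le\omega.
$$

Also $|\sum_jx_j-1|\le\sqrt n\,\omega$, which gives $|\mathbb E\ell(x)-2\gamma|\le\omega/8$. With probability at least $1-2e^{-\lambda}=1-\eta/T$,

$$
|\ell(x)-\mathbb E\ell(x)|
\overset{①}{\le}\frac{\sqrt{2\lambda p}\,\|x\|+\lambda\|x\|_\infty}{2\sqrt s}
\le\frac{\lambda\omega}{\sqrt s}+\sqrt{\frac{4\lambda\gamma\omega}{k\sqrt b}}
\overset{②}{\le}\frac{\max\{\omega,4\gamma\}}{64T}.
$$

Here ① is Bernstein's inequality, and ② uses $s\ge k\sqrt b\ge2^{14}\lambda^2T^2$.

If $\omega\ge4\gamma$, this event implies $\ell(x)\le\omega$, and we take $v(x)=\omega$. Otherwise $\mathbb E\ell(x)\ge\gamma$ and the deviation is at most $\gamma/(16T)$, so we take $v(x)=\max\{\omega,\mathbb E\ell(x)\}$. This verifies (c).

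Finally, $\gamma=1/(64T\sqrt s)$, $n=16Ts$ and $s\le b+2^{14}\lambda^2T^2\sqrt b$. Lemma 1 gives the claim. □

## B Proofs of The Results in Sec. 4

### B.1 Auxiliary Lemmas

Let $\zeta$ be a standard Gaussian vector independent of the algorithm, and put $F(Y)=\mathbb E_\zeta f(Y(\zeta))$. For each round, define

$$
\pi_i=\Pr_\zeta\big(f_{X(\zeta)}(\theta_i)>\vartheta\big),\qquad \varrho=\frac1n\sum_{i\in I'}\pi_i.
$$

The residual $\varrho$ measures how much one further query would have eliminated. Every tested level satisfies $\vartheta\ge f(0)-1$, so

$$
f_x(\theta_i)-\vartheta\le f(\theta_i)-\vartheta\le2\qquad\text{for all }x\text{ and }i. \tag{5}
$$

The first lemma says that an accepted round moves toward a random average of the *surviving* initializations.

**Lemma 3.** *In an accepted round, $\|h\|^2\le1/\lambda$ and*

$$
Y'=(1-\tau)Y+\tau(\Theta W+E),\qquad W=p_{I'}+\beta J_{I'}Q_I\zeta,
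$$

*where $\mathbb E_\zeta\|E\|\le14\tau^2$. The vector $W$ is supported on $I'$ and sums to one. Each $W_i$ with $i\in I'$ is Gaussian, with mean $p=1/|I'|$ and variance at most $p^2/(2\lambda)$.*

*Proof.* The singular value decomposition gives, for every nonempty $I$ and every $u$,

$$
Q_I=J_IQ_I,\qquad \|\Theta(J_I-Q_I)\|_{\rm op}\le s,\qquad \|Q_Iu\|\le\|\Theta J_Iu\|/s. \tag{6}
$$

Put $v=p_{I'}-p_I$. In an accepted round $|I'|\ge n/2$, so

$$
\|v\|^2=\frac{|I\setminus I'|}{|I||I'|}\le\frac{4\tau}{\lambda n}.
$$

This gives $\|h\|^2\le1/\lambda$.

Shifting the argument of an affine map does not change its linear part. By induction, the linear part of $X$ is therefore $\beta\Theta\bar Q$, where $\bar Q$ is a convex combination of projections $Q_{I_0}$ from the current epoch. Each such $I_0$ contains $I$, so $J_{I_0}v=v$. By (6),

$$
X(\zeta+h)-X(\zeta)=\tau\Theta\bar Qv=\tau(\Theta v+E_1),\qquad \|E_1\|\le s\|v\|\le12\tau^2.
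$$

The stated identity follows with $E=E_1+E_2$, where $E_2=\beta\Theta(J_I-J_{I'})Q_I\zeta$.

The matrix $J_I-J_{I'}$ is an orthogonal projection, and $\|\Theta J_I\|_F^2=\min_z\sum_{i\in I}\|\theta_i-z\|^2$. Substituting $z=\Theta p_{I'}$ gives

$$
\|\Theta(J_I-J_{I'})\|_F^2=\|\Theta J_I\|_F^2-\|\Theta J_{I'}\|_F^2\le4|I\setminus I'|.
$$

Hence $\mathbb E_\zeta\|E_2\|\le2\beta\sqrt{\tau n/\lambda}\le2\tau^2$.

Finally, let $e_i$ be the $i$-th basis vector, with $i\in I'$. Then $\Theta J_IJ_{I'}e_i=\theta_i-\Theta p_{I'}$ has norm at most $2$. By (6),

$$
\operatorname{Var}W_i=\beta^2\|Q_IJ_{I'}e_i\|^2\le\frac{4\beta^2}{s^2}=\frac4{9\lambda n^2}\le\frac{p^2}{2\lambda}.
$$

The support and the sum of $W$ follow from the definition of $J_{I'}$. □

**Lemma 4.** *Every accepted round satisfies*

$$
F(Y')\le(1-\tau)F(Y)+\tau\big(\vartheta+19\tau^2+64\varrho\big).
$$

*Proof.* Fix the outcome of the round, so that only $\zeta$ is random. Under $N(h,\mathrm{Id})$, the log-likelihood ratio against $N(0,\mathrm{Id})$ has law $N(\|h\|^2/2,\|h\|^2)$. Since $\|h\|^2\le1/\lambda\le1/4$, it exceeds $2$ with probability at most $e^{-\lambda}=\tau^2$. The events $\mathsf A_i=\{f_{Y'(\zeta)}(\theta_i)>\vartheta\}$ therefore satisfy

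$$
\Pr(\mathsf A_i)\le8\pi_i+\tau^2. \tag{7}
$$

For a centered Gaussian $g$ of standard deviation $\sigma$, we have $\mathbb E(g-p)_+\le\sigma e^{-p^2/(2\sigma^2)}/\sqrt{2\pi}$. Lemma 3 and symmetry then give

$$
\mathbb E\|W_-\|_1=\mathbb E\sum_{i\in I'}(W_i-2p)_+\le\tau^2/4. \tag{8}
$$

Let $\widetilde W=W_+/\|W_+\|_1$. This is a probability vector on $I'$. Since $W$ sums to one, $\widetilde W\le W_+$ and $\|W-\widetilde W\|_1=2\|W_-\|_1$. Thus

$$
\begin{aligned}
f_{Y'}(\Theta W+E)
&\overset{①}{\le}\sum_{i\in I'}\widetilde W_if_{Y'}(\theta_i)+2\|W_-\|_1+\|E\|\\
&\overset{②}{\le}\vartheta+4p\sum_{i\in I'}\mathbf 1_{\mathsf A_i}+2\sum_{i\in I'}(W_i-2p)_++2\|W_-\|_1+\|E\|.
\end{aligned}
$$

Step ① holds because $f_{Y'}$ is affine and 1-Lipschitz. Step ② uses (5) and $\widetilde W_i\le2p+(W_i-2p)_+$. By (7), (8), Lemma 3 and $p\le2/n$, the last line has expectation at most $\vartheta+64\varrho+19\tau^2$.

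It remains to take expectations in

$$
f(Y')=f_{Y'}(Y')=(1-\tau)f_{Y'}(Y)+\tau f_{Y'}(\Theta W+E)
$$

and use $f_{Y'}\le f$. □

### B.2 Proof of Theorem 3

*Proof.* **Number of rounds.** An epoch contains at most $\lceil\lambda/\tau\rceil$ accepted rounds. Every other round, apart from possibly the last, deletes more than $\tau n/\lambda$ indices. An epoch therefore has at most

$$
\lceil\lambda/\tau\rceil+\lambda/(2\tau)+1\le2\lambda/\tau
$$

rounds. Each test has at most $\log_2(2m)$ epochs, and there are at most $2\lambda$ tests. The algorithm thus has at most $M=2\lambda\log_2(2m)$ epochs and $1+2\lambda M/\tau$ rounds.

**Error along a run.** Let $\Sigma$ be the sum of $\varrho$ over all rounds of all tests. At the start of an epoch,

$$
F(Y)-\vartheta\le1+\mathbb E_\zeta\|Z_I(\zeta)\|\le2+\beta\sqrt n\le3.
$$

Suppose that a test returns a point. Iterating Lemma 4 over its final epoch and applying Jensen's inequality gives

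$$
f(Y(0))\le F(Y)\le\vartheta+3e^{-\lambda}+19\tau^2+64\tau\Sigma=\vartheta+22\tau^2+64\tau\Sigma.
$$

If a test fails, then $\min_if(\theta_i)>\vartheta$, because $f_x\le f$ for every $x$. So the lower endpoint of the bisection interval never exceeds $\min_if(\theta_i)$. The final interval has length at most $\tau^2$, and hence

$$
f(\hat\theta)\le\min_if(\theta_i)+23\tau^2+64\tau\Sigma. \tag{9}
$$

**Expected residual.** Condition on the history before a round. Index $i\in I$ survives with probability $(1-\pi_i)^b$. Therefore

$$
\mathbb E\varrho=\frac1n\sum_{i\in I}\pi_i(1-\pi_i)^b
\le\frac1{bn}\sum_{i\in I}\big(1-(1-\pi_i)^b\big)
=\frac1b\,\mathbb E\frac{|I\setminus I'|}n.
$$

The ratios $|I\setminus I'|/n$ sum to at most one in each epoch. Summing over the bounded number of rounds gives $\mathbb E\Sigma\le M/b$. By (9), the expected error is at most $23\tau^2+64\tau M/b$.

**Choice of $\tau$.** For $r\ge2$, take $\tau=32\ln^2(r)\log_2(2m)/r$. If $\tau\le1/8$, then $\lambda\le2\ln r$, the algorithm uses at most $1+r/2\le r$ rounds, and the stated bound follows. If $\tau>1/8$ or $r=1$, output $0$. Its error is at most $1$, which also meets the bound.

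Each round needs only matrix products, Gaussian sampling and one singular value decomposition. □

### B.3 Proof of Corollary 1

*Proof.* For (i), apply Theorem 3 with $r=b$ equal to $\varepsilon^{-1/2}$ times a sufficiently large power of $\log(1/\varepsilon)$.

The first claim of (ii) is Theorem 2(i). For the second, we may assume $r\le\varepsilon^{-3/7}$. Then $r^3\sqrt b=\widetilde O(\varepsilon^{-11/7})$, so Theorem 2(ii) applies. Moreover, $r\sqrt b=\widetilde O(\varepsilon^{-5/7})=o(\varepsilon^{-1})$. The target therefore forces $r^{7/4}(rb)^{1/4}=\widetilde\Omega(\varepsilon^{-1})$, which gives $r=\widetilde\Omega(\varepsilon^{-3/7})$.

For (iii), let $C$ be the constant of Theorem 1. Choose an integer $\kappa=A^{O(1)}$, at least $2$, with $\kappa\ge4AC\log\kappa$. Put $r_0=\lfloor\varepsilon^{-1/(2C\log\kappa)}\rfloor$. For small $\varepsilon$,

$$
r_0\ge\kappa,\qquad r_0^\kappa\ge\varepsilon^{-A},\qquad r_0^{C\log\kappa}\le\varepsilon^{-1/2}.
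$$

Theorem 1 gives $\mathcal E(r_0,b,m)\ge\sqrt\varepsilon>\varepsilon$. More than $r_0$ rounds are therefore needed. □
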